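# Best-case uniform error of frequency polygon estimation of density function for α-mixing samples

Claude

*Autonomous unpublished manuscript*

**Keywords:** α-mixing; frequency polygon; law of the logarithm; lower bound; uniform convergence rate

**Mathematical Subject Classification:** 62G07; 62G20; 60G10

This paper asks how far dependence can reduce the uniform error of the frequency polygon. We consider stationary α-mixing samples with a bounded continuous density $f$ and uniformly bounded bivariate densities. The binwidth $b_n$ equals $n^{-\gamma}$ up to logarithmic factors, where $0<\gamma<1$. If $\alpha(k)=O(k^{-\lambda})$ for some $\lambda>0$, then the mean uniform error is asymptotically at least $\{2\|f\|_\infty\min(\gamma,2\lambda)\log n/(nb_n)\}^{1/2}$. The constant is sharp: for every $f$ and $\lambda$, there is a sample whose centered estimator attains it along a subsequence. In this sense, independent samples are the best possible exactly when $\lambda\ge\gamma/2$. For every prescribed subpolynomial mixing rate, we construct a sample whose centered uniform error is $o(\{\log n/(nb_n)\}^{1/2})$ almost surely.

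## 1. Introduction

In density estimation, dependence is usually treated as a loss of information, and mixing conditions are imposed to limit the loss. However, dependent observations can also be spread more evenly than independent ones. A mixing condition should limit this gain as well, and this paper determines the limit for the uniform error of the frequency polygon.

We first review the upper bounds. Scott [15] developed the theory of the frequency polygon for independent samples. Carbon et al. [3] treated strongly mixing samples, and Wu and Wang [18] treated widely orthant dependent ones. Uniform bounds under α-mixing are also available for kernel estimators [10] and their median-of-means versions [12]. Recently, Wang et al. [17] proved that the uniform error of the frequency polygon is $O(R_n)$ in probability, where

$$R_n=\max\Big\{b_n,\Big(\frac{\log n}{nb_n}\Big)^{1/2}\Big\}.$$

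They assume a Lipschitz density, bounded bivariate densities, a moment condition and sufficiently fast polynomial mixing. In their simulations, some dependent ARMA samples give smaller errors than nearly independent ones, and they remark that the estimator may converge faster than $R_n$. The term $b_n$ bounds the bias, which is unaffected by dependence. The second term leads to our question: *can a mixing sample improve on the order or the constant of the independent case, and by how much?*

Less is known in this direction. For independent samples, the exact constant is classical; see Stute [16] for kernel estimators. Neumann [13] approximated kernel estimators by their independent counterparts under geometric absolute regularity and conditions on conditional densities. Central limit theorems such as [7] give the lower order $(nb_n)^{-1/2}$, without the logarithm. Hart [11] computed the effect of autoregressive dependence on the integrated squared error. Sampling schemes that outperform independent sampling appear in [1] and [5], but they are not required to be stationary and mixing. We know of no earlier sharp uniform lower bound that holds throughout a polynomial α-mixing class, and of no α-mixing sample shown to improve on the independent order.

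We use the following notion, due to Rosenblatt [14].

**Definition 1.1.** *For σ-algebras $\mathcal A$ and $\mathcal B$, put $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|P(AB)-P(A)P(B)|$. A sequence $\{X_i\}$ is α-mixing if*

$$\alpha(k)=\sup_m\alpha\big(\sigma(X_i,i\le m),\sigma(X_i,i\ge m+k)\big)\to0.$$

Let $I_{n,j}=[(j-1)b_n,jb_n)$ for $j\in\mathbb Z$, and let $\upsilon_{n,j}$ be the number of $X_1,\dots,X_n$ in $I_{n,j}$. The frequency polygon is

$$f_n(x)=\Big(\frac12+j-\frac x{b_n}\Big)\frac{\upsilon_{n,j}}{nb_n}+\Big(\frac12-j+\frac x{b_n}\Big)\frac{\upsilon_{n,j+1}}{nb_n}\tag{1.1}$$

for $x\in[(j-1/2)b_n,(j+1/2)b_n)$. For a nonrandom function $g$, put

$$\Xi_n(g)=\Big(\frac{nb_n}{\log n}\Big)^{1/2}\sup_{x\in\mathbb R}|f_n(x)-g(x)|.$$

Since $f_n$ and $Ef_n$ are linear between the mid-bin points,

$$\Xi_n(Ef_n)=(nb_n\log n)^{-1/2}\sup_j|\upsilon_{n,j}-E\upsilon_{n,j}|.\tag{1.2}$$

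Section 2 states the assumptions and main results. Section 3 gives the lemmas, and Section 4 proves the main results. The results are purely asymptotic, and no numerical study is included.

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $a_n\asymp a_n'$ means $c\le a_n/a_n'\le C$. Inequalities involving $n$ are asserted for all sufficiently large $n$.

## 2. Assumptions and main results

### 2.1. Assumptions

(A1) For some $0<\gamma<1$, $|\log(n^\gamma b_n)|=O(\log\log n)$.

(A2) $\{X_i,i\ge1\}$ is strictly stationary, and $X_1$ has a bounded continuous density $f$.

(A3) For $i\ne j$, the pair $(X_i,X_j)$ has a density $f_{ij}$, and $\sup_{i\neq j}\sup_{x,y}|f_{ij}(x,y)-f(x)f(y)|<\infty$.

**Remark 2.1.** (A1) covers the binwidths $Cn^{-1/5}$ and $C(n^{-1}\log n)^{1/3}$, and (A3) is the joint density condition of [17]. We need no moment condition, no Lipschitz condition and no summability of the mixing coefficients.

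### 2.2. Main results

For $\lambda\ge0$, put

$$\sigma_\lambda=\big\{2\|f\|_\infty\min(\gamma,2\lambda)\big\}^{1/2}.$$

The first result is a lower bound. It applies in particular to $g_n=f$ and to $g_n=Ef_n$.

**Theorem 2.2.** *Suppose that (A1)–(A3) hold and $\alpha(k)=O(k^{-\lambda})$ for some $\lambda>0$. Let $g_n$ be any nonrandom functions. If $\Xi_n(g_n)$ converges in distribution along a subsequence to a $[0,\infty]$-valued variable $\Xi$, then $E\Xi\ge\sigma_\lambda$. Consequently,*

$$\liminf_{n\to\infty}E\,\Xi_n(g_n)\ge\sigma_\lambda\tag{2.1}$$

*and*

$$\limsup_{n\to\infty}P(\Xi_n(g_n)\le x)<1\quad\text{for every }x<\sigma_\lambda.\tag{2.2}$$

The second result shows that the bound is attained.

**Theorem 2.3.** *Suppose that (A1) holds, and let $f$ be any bounded continuous density. Let $a(k)\in(0,1]$ decrease to zero, with $a(k)=k^{-\lambda+o(1)}$ for some $0\le\lambda<\gamma/2$. Then there is a sequence with density $f$ that satisfies (A2), (A3) and $\alpha(k)\le a(k)$ for all large $k$, and has the following two properties:*

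(1) *$\limsup_{n\to\infty}\Xi_n(Ef_n)\le2\sqrt2\,\sigma_\lambda$ almost surely;*

(2) *along a nonrandom subsequence, $\Xi_n(Ef_n)\to\sigma_\lambda$ in $L^1$, and hence in probability.*

Together, the two theorems give the exact best-case constant.

**Corollary 2.4.** *Suppose that (A1) holds, and fix a bounded continuous density $f$ and $\lambda>0$. Over all sequences with density $f$ that satisfy (A2), (A3) and $\alpha(k)=O(k^{-\lambda})$,*

$$\min\ \liminf_{n\to\infty}E\,\Xi_n(Ef_n)=\sigma_\lambda .$$

*The independent sequence attains this minimum if and only if $\lambda\ge\gamma/2$.*

They also decide when $R_n$ can be surpassed at the binwidth that minimizes its order.

**Corollary 2.5.** *Let $b_n=C(n^{-1}\log n)^{1/3}$, and let $f$ be a density with a bounded, uniformly continuous derivative. Let $a(k)\in(0,1]$ decrease to zero, with $a(k)=k^{-\lambda+o(1)}$ for some $\lambda\ge0$. A sequence with density $f$ that satisfies (A2), (A3), $\alpha(k)=O(a(k))$ and*

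$$\sup_{x\in\mathbb R}|f_n(x)-f(x)|=o(R_n)\quad\text{in probability}$$

*exists if and only if $\lambda=0$. In that case, the convergence can be made almost sure.*

**Remark 2.6.** The threshold in Corollary 2.4 is $\lambda=1/10$ for $b_n=Cn^{-1/5}$, and $\lambda=1/6$ for $b_n=C(n^{-1}\log n)^{1/3}$. Under (A1) and the assumption $\lambda\ge2$ of [17], dependence therefore improves neither the order nor the constant of the stochastic term.

**Remark 2.7.** The exponent $2\lambda$ enters the two proofs in different ways. In Theorem 2.2, the distant past cannot predict the count of any one of $d$ bins when $\alpha\sqrt d$ is small. In Theorem 2.3, suppressing deviations of probability $\varepsilon$ creates a maximal correlation of only about $\sqrt\varepsilon$, however many bins are treated.

**Remark 2.8.** For $0<\lambda<\gamma/2$, the exact constant is attained here only along a subsequence. We do not know whether the factor $2\sqrt2$ in Theorem 2.3(1) can be removed. We also do not prove that the probability in (2.2) tends to zero.

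## 3. Lemmas

Write $b=b_n$ and $S_m(j)=\sum_{i\le m}\mathbf 1(X_i\in I_{n,j})$. Let $\rho(\mathcal A,\mathcal B)$ denote the maximal correlation of two σ-algebras. For a stationary sequence, $\rho(u)$ is the maximal correlation between the variables with indices at most $0$ and those with indices at least $u$.

The first two lemmas are known.

**Lemma 3.1.** (cf. Dehling and Philipp [4], Lemma 2.2) *Let $\xi$ and $\zeta$ be random vectors in $\mathbb R^d$, measurable with respect to $\mathcal A$ and $\mathcal B$, with Euclidean norms at most $A$ and $B$. Then, with an absolute constant $C$,*

$$\Big|\sum_j\operatorname{Cov}(\xi_j,\zeta_j)\Big|\le C\alpha(\mathcal A,\mathcal B)AB.$$

Take $\xi$ to be the unit vector in the direction of $E(\zeta\mid\mathcal A)-E\zeta$. If all $|\zeta_j|\le1$, this gives

$$E\max_j|E(\zeta_j\mid\mathcal A)-E\zeta_j|\le C\sqrt d\,\alpha(\mathcal A,\mathcal B).\tag{3.1}$$

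**Lemma 3.2.** (1) (Csáki and Fischer; cf. [2], Theorem 6.1) *If the σ-algebras $\mathcal A_i\vee\mathcal B_i$ are independent, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$.*

(2) (cf. [2], Chapter 7, and Fan et al. [8]) *A stationary Markov chain $\{\zeta_i\}$ satisfies $\rho(u)\le\rho(1)^u$. If $\rho(1)\le1/2$ and $|h_i|\le T$, then*

$$P\Big(\Big|\sum_{i=1}^R\big(h_i(\zeta_i)-Eh_i(\zeta_i)\big)\Big|>x\Big)\le2\exp\{-x^2/(6RT^2)\}.$$

The next lemma shows that the Poisson fluctuations of short stretches of the sample persist in long stretches.

**Lemma 3.3.** *Assume the conditions of Theorem 2.2, and put $c_0=\gamma\min(1,\lambda)/3$.*

(1) *If $\phi_m$ is the characteristic function of $S_m(j)$, or of $S_m(j)-S_m(j')$, then $|\phi_{m+m'}-\phi_m\phi_{m'}|\le n^{-c_0}$ for all $m,m'\geq0$.*

(2) *Fix $F>0$, and let $\ell=\ell_n$ be a power of $4$ with $1/b\le\ell\le n$. There is $\omega=\omega_n$ with $\omega^2\ell b\asymp(\log n)^{-3}$ such that, uniformly over distinct bins $j,j'$ of probability at least $Fb$,*

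$$1-\big|Ee^{\mathrm i\omega(S_\ell(j)-S_\ell(j'))}\big|^2\ge(2F-o(1))\,\omega^2\ell b.$$

*Proof.* (1) Let $k=\lceil b^{-1/2}\rceil$. Deleting the first $\min(k,m')$ observations after time $m$ changes the sums with probability at most $Ckb$. By the covariance inequality, the error is at most $C(kb+\alpha(k))\le n^{-c_0}$.

(2) Put $D_m=S_m(j)-S_m(j')$, let $D_m'$ be an independent copy, and set

$$\psi_m(t)=1-|\phi_m(t)|^2=E\{1-\cos t(D_m-D_m')\}.$$

Choose a power $h$ of $4$ with $hb\asymp(\log n)^{-2}$, and let $\omega_0=(\log n)^{-1/2}$. The variable $Z=S_h(j)+S_h(j')$ satisfies $P(Z=0)=1-o(1)$. By (A3),

$$P(Z=1)\ge EZ-EZ(Z-1)\ge2Fhb-C(hb)^2.$$

Hence $\psi_h(\omega_0)\ge2P(Z=0)P(Z=1)(1-\cos\omega_0)\ge\mu$, where $\mu=(2F-o(1))\omega_0^2hb\asymp(\log n)^{-3}$.

Since $1-\cos2x\le4(1-\cos x)$, we have $\psi_m(t/2)\ge\psi_m(t)/4$. Part (1) then gives

$$\psi_{4m}(t/2)\ge1-(1-\psi_m(t)/4)^4-6n^{-c_0}.$$

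On $[0,1]$, the function $1-(1-x/4)^4$ is increasing and at least $x-x^2$. At most $\log n$ iterations lead from $h$ to $\ell$. With $\omega=\omega_0\sqrt{h/\ell}$, we obtain

$$\psi_\ell(\omega)\ge\mu-(\mu^2+6n^{-c_0})\log n=(1-o(1))\mu.\qquad\square$$

When $\lambda$ is small, a union bound over pairs of bins is too expensive. The following lemma replaces it.

**Lemma 3.4.** *Let $\mathcal B_1,\dots,\mathcal B_V$, with $V\le\log n$, be random subsets of a set with at most $n^2$ elements. Suppose that they are determined by the observations in $V$ successive time intervals separated by at least $k$. Suppose also that, for a fixed $c>0$, we have $\alpha(k)\le n^{-c}$ and $P(\pi\in\mathcal B_u)\le n^{-c}$ for all $\pi$ and $u$. Then there is a constant $H=H(c)$ such that, with probability tending to one, no element belongs to $H$ of these sets.*

*Proof.* Put $D_h=n^{2-hc/2}$. We claim that the intersection of any given $2^h$ of the sets has more than $D_h$ elements with probability at most $C_hn^{-c/2}$. This is trivial for $h=0$.

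Given $2^{h+1}$ sets, let $\mathcal J$ and $\mathcal J'$ be the intersections of the earlier half and of the later half. Replace each by the empty set if it has more than $D_h$ elements. Their indicator vectors have norms at most $\sqrt{D_h}$, so Lemma 3.1 gives

$$E|\mathcal J\cap\mathcal J'|\le\sum_\pi P(\pi\in\mathcal J)P(\pi\in\mathcal J')+C\alpha(k)D_h\le Cn^{-c}D_h.$$

Markov's inequality completes the induction. Finally, fix $h>4/c$, so that $D_h<1$. Put $H=2^h$ and sum over the at most $(\log n)^H$ choices of $H$ sets. □

The last lemma supplies the building block for Theorem 2.3. It is a nearly independent sequence whose large fluctuations are suppressed.

**Lemma 3.5.** *Let $N=N_q$ and $K=K_q$ be integers with $\log N\asymp q^2$ and $\log K\asymp q$, and let $q^{19/20}\le t=t_q\le Cq$. For all large $q$, there is a stationary sequence $\{\xi_u,u\in\mathbb Z\}$ with uniform marginals on $[0,1)$ that has the properties below. For intervals $J\subset[0,1)$, write*

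$$D(u,J)=\sum_{i=1}^u\{\mathbf 1(\xi_i\in J)-|J|\},\qquad\Delta^*=\sup_{u\le N,\ u|J|\ge N/K}\frac{|D(u,J)|}{\sqrt{u|J|}}.$$

(1) *$\rho(u)\le\rho_q^{\lceil u/(2N)\rceil}$ for $u\ge1$, where $\rho_q=\exp(-t^2/4+Cq^{11/6})$.*

(2) *$P(\Delta^*>t+2q^{5/6})\le\exp(-q^{13/6}/2)$ and $P(\Delta^*>q^{19/20})\le\exp(-q^{11/6})$.*

(3) *For $u\ge1$, $|J|\ge1/N$ and $y\ge q^2$,*

$$P\big(|D(u,J)|>y^3(\sqrt{u|J|}+1)\big)\le Cue^{-y}.$$

*Proof.* Consider words $z=(z_i)$ indexed by finite integer intervals, with letters in $\mathbb Z_N=\{0,\dots,N-1\}$. Put

$$\Delta(z)=\max_{T,J}\frac{\big|\sum_{i\in T}\{\mathbf 1(z_i\in J)-|J|\}\big|}{\sqrt{\max(|T||J|,N/K)}}.$$

Here $T$ runs over subintervals of indices, and $|T|$ is its cardinality. The set $J$ runs over cyclic arcs, and $|J|$ is its cardinality divided by $N$. The empty word has $\Delta=0$. Passing to a subword does not increase $\Delta$, and $\Delta$ is subadditive under concatenation.

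*Step 1: independent letters.* Let $P_0$ be the law of independent uniform letters. For words of length at most $4N$, we claim that

$$P_0(\Delta>s+1)\le CK^8e^{-s^2/2},\qquad0\le s\le q^2.\tag{3.2}$$

Place a grid of mesh $\lfloor N/K^2\rfloor$ on both the indices and the letters. There are at most $CK^8$ grid rectangles $T\times J$. By Bernstein's inequality, the ratio for any one of them exceeds $s$ with probability at most

$$2\exp\{-s^2/(2+s\sqrt{K/N})\}\le3e^{-s^2/2}.$$

Every rectangle is the disjoint union of a grid rectangle, possibly empty, and at most four rectangles with $|T||J|\le8N/K^2$. There are at most $CN^4$ such thin rectangles. By Bernstein's inequality, all their centered sums are at most $\frac14\sqrt{N/K}$ in absolute value, except with probability $CN^4e^{-cK}\le e^{-q^4}$. This proves (3.2).

Put $\beta=q^{4/3}$. By (3.2), $P_0(\Delta\le C\sqrt q)\ge1/2$. Therefore, for these words,

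$$E_0e^{-7\beta\Delta}\ge\Lambda^{-1},\qquad\Lambda:=\exp(Cq^{11/6}).\tag{3.3}$$

*Step 2: the sequence and property (2).* Call an integer interval of length $2N$ a window. Let $(z_u)_{u\in\mathbb Z}$ have the Gibbs law with formal energy

$$\frac\beta N\sum_{\text{windows }B}(\Delta(z_B)-t)_+ .$$

A bounded finite-range interaction on a finite alphabet has a unique Gibbs law on $\mathbb Z$, and also on a half-line. On $\mathbb Z$, the law here is stationary, and its successive blocks of length $2N$ form a Markov chain; see [9], Chapters 3 and 8. By uniqueness, the law is invariant under rotations of $\mathbb Z_N$, so each $z_u$ is uniform. Set $\xi_u=(z_u+\vartheta_u)/N$, where the $\vartheta_u$ are uniform on $[0,1)$ and independent of each other and of $z$.

Let $S$ be an integer interval with $2N\le|S|\le3N$. For the law on $\mathbb Z$, or on a half-line containing $S$, the conditional $P_0$-density of $z_S$ given the other letters is $h=e^{-\mathcal E}/E_0e^{-\mathcal E}$, where

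$$\mathcal E=\frac\beta N\sum_{B\cap S\ne\emptyset}\big[(\Delta(z_B)-t)_+-(\Delta(z_{B\setminus S})-t)_+\big].$$

Each $B\setminus S$ is an interval or is empty, so each bracket lies in $[0,\Delta(z_S)]$. There are at most $5N$ terms. By (3.3),

$$e^{-5\beta\Delta(z_S)}\le h\le\Lambda e^{-\mathcal E}\le\Lambda.\tag{3.4}$$

If $|S|=3N$, its middle third $S'$ lies in at least $N$ windows contained in $S$. Thus $\mathcal E\ge\beta(\Delta(z_{S'})-t)_+$, and

$$P(\Delta(z_{S'})>t+q^{5/6})\le\Lambda\exp(-q^{13/6}).$$

Approximating $J$ from inside and outside by intervals with endpoints in $N^{-1}\mathbb Z$ gives

$$\Delta^*\le\Delta(z_1\dots z_N)\sqrt{1+2K/N}+2\sqrt{K/N}.$$

The first bound in (2) follows. The second follows from the same comparison, (3.2) and $h\le\Lambda$.

*Step 3: property (1).* Let $\mu^-$ and $\mu^+$ be the half-line Gibbs laws of $x=(z_u)_{u\le0}$ and $x'=(z_u)_{u\ge1}$. Let $H(x,x')$ be the energy of the windows meeting both half-lines, and put

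$$W=e^{-H},\qquad W^-(x)=\int W\,d\mu^+,\qquad W^+(x')=\int W\,d\mu^-.$$

By uniqueness, the law of $z$ is proportional to $W\,d\mu^-d\mu^+$. The squared maximal correlation is at most the chi-square divergence of the joint law from the product of its marginals. Hence

$$\rho(1)^2\le\iint\Big(\frac{W^2}{W^-W^+}-1\Big)d\mu^-d\mu^+.\tag{3.5}$$

Define $H^-(x)$ like $H$, but with every window cut down to its nonpositive indices. Then

$$H^-\le H\le H^-+2\beta\Delta(z_1\dots z_{2N}).$$

The lower bound in (3.4), together with (3.3), gives $W^-\ge e^{-H^-}/\Lambda\ge W/\Lambda$. Likewise $W^+\ge W/\Lambda$. The integrand in (3.5) is therefore at most $\Lambda^2$.

Put $\varepsilon=\iint(1-W)\,d\mu^-d\mu^+$. We have $W=1$ unless $\Delta(z_{-2N+1}\dots z_{2N})>t$. By (3.2) and (3.4),

$$\varepsilon\le C\Lambda^2K^8e^{-(t-1)^2/2}.$$

On the set where $W^-\ge1/2$ and $W^+\ge1/2$, the integrand is at most $4(1-W^-)+4(1-W^+)$. The complement has measure at most $4\varepsilon$. Thus $\rho(1)^2\le(8+4\Lambda^2)\varepsilon\le\rho_q^2$.

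By Lemma 3.2(1), adding the $\vartheta_u$ does not change the maximal correlations. Lemma 3.2(2), applied to blocks of length $2N$, now gives (1).

*Step 4: property (3).* We may assume $ue^{-y}\le1$. Split $D(u,J)$ into $R=\lceil u/(2N)\rceil$ successive block sums, and put

$$T=4y\big\{\sqrt{\min(u,2N)|J|}+1\big\}.$$

By (3.4) and Bernstein's inequality, each block sum leaves $[-T,T]$ with probability at most $2\Lambda e^{-2y}\le e^{-y}$. Clipping the block sums to $[-T,T]$ changes their total mean by at most $ue^{-y}\le1$.

Since $\rho_q\le1/2$, Lemma 3.2(2) shows that the clipped total is within $y\sqrt R\,T$ of its mean, except with probability $2e^{-y^2/6}$. If $R>1$, then $R\le u/N\le u|J|$. Hence $\sqrt R\,T\le Cy(\sqrt{u|J|}+1)$ in all cases, and (3) follows. □

## 4. Proofs of main results

### 4.1. Proof of Theorem 2.2

We select a random bin by gradually moving weight toward bins with large counts. The update rule is a discrete form of Eldan's stochastic localization [6].

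Work along the given subsequence, write $\Xi_n=\Xi_n(g_n)$, and assume $E\Xi<\infty$. Fix

$$0<\kappa_1<\kappa_2<\min(\gamma,2\lambda),\qquad0<F_1<F_2<\|f\|_\infty.$$

For $B\ge1$, put $\delta=E\min(\Xi^2/B^2,1)+B^{-2}$. By dominated convergence, $B\delta\to0$ as $B\to\infty$. Fix a large $B$. Then

$$E\min(\Xi_n^2/B^2,1)\le\delta.\tag{4.1}$$

In this proof, $C$ does not depend on $B$, whereas the terms $O(\cdot)$ and $o(\cdot)$ may.

*Step 1: blocks and truncation.* By continuity of $f$, there are $d=\lfloor n^{\kappa_2}\rfloor$ bins of probability at least $F_2b$. Label them $1,\dots,d$, and let $m_j$ be their midpoints. Put

$$\nu=\sqrt{nb\log n},\qquad Z(j)=\{S_n(j)-nb\,g_n(m_j)\}/\nu.$$

Then $|Z(j)|\le\Xi_n$.

Choose $\eta>0$ with $4\eta<c_0$, $\eta<1-\gamma$ and $\lambda(1-4\eta)-\kappa_2/2>10\eta$. Let $\ell$ be the power of $4$ in $[n^{1-\eta},4n^{1-\eta})$, and put

$$k=\lceil n^{1-4\eta}\rceil,\qquad r=\lfloor(n-k)/(k+\ell)\rfloor\asymp n^\eta.$$

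Divide $1,\dots,n$ into gap $1$, block $1$, …, gap $r$, block $r$, gap $r+1$. The blocks have length $\ell$. The first $r$ gaps have length $k$, and the last has length in $[k,2k+\ell)$. Note that $r\ell/n\to1$.

Let $\mathcal F_s$ be generated by the observations up to the end of block $s$, with $\mathcal F_0$ trivial, and write $E_s=E(\cdot\mid\mathcal F_s)$. By (3.1),

$$E\max_{j\le d}|E_s\zeta_j-E\zeta_j|\le r^{-10}\tag{4.2}$$

whenever the variables $|\zeta_j|\le1$ depend only on observations after gap $s+1$.

For $|t|\le1/B$, (4.1) gives $|Ee^{\mathrm itZ(j)}|\ge1-2\delta$. Let $\phi_m$ be the characteristic function of $S_m(j)$. For $k\le m\le n$, Lemma 3.3(1) gives $|\phi_m(t/\nu)|^{\lfloor n/m\rfloor}\ge1-3\delta$, and hence

$$1-|\phi_m(t/\nu)|^2\le C\delta m/n.$$

Average over $|t|\le1/B$ and use $1-x^{-1}\sin x\ge c\min(x^2,1)$. This bounds the truncated second moment of $S_m(j)$ minus an independent copy. By Fubini's theorem, there are constants $a_m(j)$ such that

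$$E\min\{(S_m(j)-a_m(j))^2/\nu^2,B^2\}\le C\delta B^2m/n.\tag{4.3}$$

Let $Y_s(j)$ and $G_s(j)$ be the counts of bin $j$ in block $s$ and gap $s$, centered by these constants and divided by $\nu$. Put $\tau=r^{-1/4}$. Let $\bar Y_s(j)$ and $U_s(j)$ be $Y_s(j)$ clipped to $[-B,B]$ and to $[-\tau,\tau]$, respectively. By (4.3),

$$E\bar Y_s(j)^2\le\frac{C\delta B^2}r,\qquad P(|Y_s(j)|>B)\le\frac{C\delta}r,\qquad\sum_{s=1}^{r+1}\max_jE\min(|G_s(j)|,1)\to0.\tag{4.4}$$

The last sum is $O(r\sqrt{k/n}+r^{-1/2})$.

Put $\tilde Y_s=\bar Y_s-E\bar Y_s$ and $T_s=\sum_{u\le s}\tilde Y_u$. There are constants $e(j)$ with

$$Z(j)=T_r(j)+e(j)+\sum_sG_s(j)+\sum_s\{Y_s(j)-\bar Y_s(j)\}.\tag{4.5}$$

By (4.2) and (4.4), $ET_r(j)^2\le C\delta B^2$. Since $\delta$ is small, there is positive probability that $|Z(j)|\le B$, $|T_r(j)|\le B$, $|\sum_sG_s(j)|\le1$ and the last sum in (4.5) vanishes. Thus $|e(j)|\le3B$. Changing the signs of $Z$, $Y$ and $G$ if necessary, we may assume that $\sum_je(j)\ge0$.

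*Step 2: separation of all pairs.* Put $U_s^0=U_s-E_{s-1}U_s$. We claim that, with probability tending to one,

$$\min_{j\ne j'}\sum_{s=1}^r\{U_s^0(j)-U_s^0(j')\}^2\ge\frac{F_1+F_2}{\log n}.\tag{4.6}$$

Take $\omega$ from Lemma 3.3(2), and put $\omega_1=\omega\nu$, so that $\omega_1^2\asymp r(\log n)^{-2}$. With $\hat U_s=U_s-EU_s$, let

$$\zeta_s=\min\big\{(\hat U_s(j)-\hat U_s(j'))^2,\ 4/\omega_1^2\big\}.$$

We have $P(U_s(j)\ne Y_s(j))=O(r^{-1/2})$ and $\min(x^2,4/\omega_1^2)\ge2(1-\cos\omega_1x)/\omega_1^2$. Hence

$$E\zeta_s\ge\frac2{\omega_1^2}\Big\{1-\big|Ee^{\mathrm i\omega(S_\ell(j)-S_\ell(j'))}\big|-O(r^{-1/2})\Big\}\ge\frac{2F_2-o(1)}{r\log n}.$$

Form $V=\lfloor\log n\rfloor$ groups of $\lfloor r/V\rfloor$ successive blocks, and put $\epsilon=(F_2-F_1)/2$. Call a pair bad in a group if the average of $\zeta_s$ over that group is below $(2F_2-\epsilon)/(r\log n)$. By Chebyshev's inequality, this has probability

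$$O\big((\log n)^6(V/r+\alpha(k))\big)\le n^{-\eta/2}.$$

By Lemma 3.4, with probability tending to one, every pair is bad in only boundedly many groups. In that case, $\sum_s\zeta_s\ge(2F_2-\epsilon-o(1))/\log n$ for all pairs. By (4.2), $\max_{s,j}|U_s^0(j)-\hat U_s(j)|\le r^{-5}$ with probability tending to one. This proves (4.6).

*Step 3: the weights.* Put

$$v=F_1/\log n,\qquad\theta=(2\kappa_1\log n/v)^{1/2},\qquad w_0(j)=1/d.$$

We define $x_s$ and $w_s$ recursively. Call bin $j$ *active at step $s$* if

$$\max_{0\le u<s}|T_u(j)|\le6B\quad\text{and}\quad\sum_{u<s}x_u(j)^2<v.\tag{4.7}$$

For an active bin, let $x_s(j)$ be $U_s^0(j)$ minus the $w_{s-1}$-weighted mean of $U_s^0$ over the active bins. For an inactive bin, let $x_s(j)=0$. Set

$$w_s(j)=w_{s-1}(j)\{1+\theta x_s(j)\}.$$

Activity at step $s$ is $\mathcal F_{s-1}$-measurable, and an inactive bin remains inactive. Moreover,

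$$|\theta x_s(j)|\le4\theta\tau\to0,\qquad\sum_jw_{s-1}(j)x_s(j)=0,\qquad E_{s-1}x_s(j)=0.$$

Thus $w_s$ is a martingale of probability vectors, and $w_s\le2w_{s-1}$. Let $j^*$ be a random bin whose conditional law, given the sample, is $w_r$. For bounded $\mathcal F_s$-measurable variables $h(j)$,

$$Eh(j^*)=E\sum_jw_s(j)h(j).\tag{4.8}$$

Choose $p>0$ with $(1+p)\kappa_1<\kappa_2$. As $y\to0$,

$$(1+y)^{1+p}=\{1+(1+p)y\}\exp\{(1+o(1))p(1+p)y^2/2\}.$$

The product $\prod_s\{1+(1+p)\theta x_s(j)\}$ has mean one, and $\sum_sx_s(j)^2\le v+16\tau^2=(1+o(1))v$. Therefore

$$E\sum_jw_r(j)^{1+p}\le d^{-p}n^{p(1+p)\kappa_1+o(1)}\to0.\tag{4.9}$$

In particular, $E\max_jw_r(j)\to0$.

*Step 4: the selected bin.* Apply (4.8), (4.2) and (4.4), using $w_s\le2w_{s-1}$ for block $s$ and $w_s\le4w_{s-2}$ for gap $s$. Here $w_{-1}=w_0$ and $w_{r+1}=w_r$. We obtain

$$P\big(\max_s|Y_s(j^*)|>B\big)\le C\delta,\qquad\sum_sG_s(j^*)\to0\ \text{ in probability}.$$

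Write $T_r(j)=T'(j)+T''(j)$, where $T'$ sums over the steps at which $j$ is active and $T''$ over the remaining steps. By (4.7), $|T'(j)|\le8B$. If $j$ is inactive at step $s$, then $w_r(j)=w_{s-1}(j)$. Hence

$$ET''(j^*)^2=\sum_jE\Big\{\sum_s\sqrt{w_{s-1}(j)}\,\mathbf 1(j\text{ inactive at }s)\tilde Y_s(j)\Big\}^2\le C\delta B^2.\tag{4.10}$$

Indeed, the diagonal terms are bounded by (4.2) and (4.4). Each cross term, summed over $j$, is $O(r^{-10})$ by (4.2).

Let $\epsilon_n\to0$ sufficiently slowly, and let $\Omega_n$ be the event

$$\Xi_n\le B,\qquad|T''(j^*)|\le B,\qquad\max_s|Y_s(j^*)|\le B,\qquad\Big|\sum_sG_s(j^*)\Big|\le\epsilon_n.$$

Then $P(\Omega_n^c)\le C\delta$. Also, $Ee(j^*)=d^{-1}\sum_je(j)\ge0$. Using (4.5) on $\Omega_n$ and (4.10) on its complement, we get

$$\begin{aligned}ET_r(j^*)&\le E\min(\Xi_n,B)+\epsilon_n+11BP(\Omega_n^c)+\{ET''(j^*)^2P(\Omega_n^c)\}^{1/2}\\&\le E\Xi+CB\delta.\end{aligned}\tag{4.11}$$

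On $\Omega_n$, (4.5) also gives $|T'(j^*)|\le6B$. So $j^*$ cannot have become inactive through the first condition in (4.7). Consequently, on $\Omega_n$, either $\sum_sx_s(j^*)^2\ge v$ or $j^*\in\mathcal D$, where $\mathcal D$ is the set of bins that are always active and satisfy $\sum_sx_s(j)^2<v$.

For $j,j'\in\mathcal D$, we have $x_s(j)-x_s(j')=U_s^0(j)-U_s^0(j')$. Put $m=|\mathcal D|$. On the event (4.6), the double counting used in Plotkin's bound gives

$$m(m-1)\frac{F_1+F_2}{\log n}\le\sum_{j,j'\in\mathcal D}\sum_s\{x_s(j)-x_s(j')\}^2\le2m^2v.$$

Thus $m\le(F_1+F_2)/(F_2-F_1)$. By (4.9), $P(j^*\in\mathcal D)\to0$. It follows that

$$E\sum_sx_s(j^*)^2\ge(1-C\delta)v.\tag{4.12}$$

*Step 5: the gain from selection.* By (4.8) and (4.2),

$$E\tilde Y_s(j^*)=\theta E\sum_jw_{s-1}(j)x_s(j)\tilde Y_s(j)+O(r^{-10}).$$

Put $Q_s=\bar Y_s-U_s$. Then $\tilde Y_s$ is the sum of $U_s^0$, $Q_s$ and an $\mathcal F_{s-1}$-measurable vector. The last vector contributes zero to the expectation. For the first,

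$$\sum_jw_{s-1}(j)x_s(j)U_s^0(j)=\sum_jw_{s-1}(j)x_s(j)^2.$$

Both $U_s(j)$ and $Q_s(j)$ are nondecreasing functions of $Y_s(j)$, and these functions do not depend on $j$. Their weighted covariance over the active bins is therefore nonnegative. This gives

$$\sum_jw_{s-1}(j)x_s(j)Q_s(j)\ge-2\max_j|E_{s-1}U_s(j)|\sum_jw_{s-1}(j)|Q_s(j)|.$$

By (4.4), $|EU_s(j)|=O(r^{-1/2})$ and $E|Q_s(j)|\le E\bar Y_s(j)^2/\tau=O(r^{-3/4})$. By (4.2), the right-hand side thus has mean $O(r^{-5/4})$.

Now sum over $s$, and use $w_{s-1}\ge w_s/(1+4\theta\tau)$, (4.8) and (4.12). Since $\theta r^{-1/4}\to0$,

$$ET_r(j^*)\ge(1-C\delta)\theta v-o(1)=(1-C\delta)\sqrt{2\kappa_1F_1}-o(1).$$

Compare this with (4.11). Letting $B\to\infty$, then $\kappa_1\uparrow\min(\gamma,2\lambda)$ and $F_1\uparrow\|f\|_\infty$, gives $E\Xi\ge\sigma_\lambda$.

Finally, every subsequence of $\Xi_n$ has a further subsequence that converges in distribution on $[0,\infty]$. Fatou's lemma gives (2.1), and the portmanteau theorem gives (2.2). □

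### 4.2. Proof of Theorem 2.3

We generate the observations through successively finer partitions, using an independent copy of the sequence of Lemma 3.5 in each cell. Assembling mixing examples from independent components by Lemma 3.2(1) is a standard device; see Bradley [2].

*Step 1: parameters and partitions.* Put $p_q=2^{-q^2}$ and

$$N_q=\lceil2^{(1/\gamma-1)q^2+5q/\gamma}\rceil,\qquad K_q=\lceil2^{13q/\gamma}\rceil,$$

$$L_q=q^3N_q/p_q,\qquad t_q^2=4\log\{1/a(L_q)\}+q^{19/10}.$$

Fix a large $q_0$. For $q\ge q_0$, Lemma 3.5 applies and

$$\rho_q\le8^{-q}a(L_q).\tag{4.13}$$

We call its sequence the level-$q$ sequence. For $q<q_0$, the level-$q$ sequence consists of independent uniform variables.

For $i\ge1$, put $q_i=q_{i-1}^2$ and $n_i=\lceil2^{(q_i^2+q_i)/\gamma}\rceil$. By (A1),

$$b_{n_i}=2^{-q_i}p_{q_i}q_i^{O(1)}.\tag{4.14}$$

Let $F_X$ be the distribution function of $f$. Starting from $\mathcal P_0=\{[0,1)\}$, obtain $\mathcal P_q$ by cutting every cell of $\mathcal P_{q-1}$ into $2^{2q-1}$ equal intervals. If $q_{i-1}<q\le q_i$, then move each new cut point to a nearest point of $\{F_X(jb_{n_i}):j\in\mathbb Z\}$. The resulting intervals are the *children* of the cell.

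Each move has size at most $\|f\|_\infty b_{n_i}$. By (4.14), $\sum_i\sum_{q\le q_i}b_{n_i}/p_q$ is arbitrarily small when $q_0$ is large. Hence

$$p_q/2\le|A|\le2p_q\qquad(A\in\mathcal P_q).$$

In particular, each child occupies at least a fraction $2^{-2q-3}$ of $A$.

*Step 2: the process.* Attach to every $A\in\mathcal P_q$ a copy $\xi^A$ of the level-$q$ sequence, all copies being independent. Denote the corresponding quantities of Lemma 3.5 by $D^A$ and $\Delta_A^*$.

We define cells $A_q(i)\in\mathcal P_q$ for $i\in\mathbb Z$, starting from $A_0(i)=[0,1)$. Given $\mathcal G_q=\sigma(A_q(i),i\in\mathbb Z)$, list the times at which $A_q(i)=A$ as

$$\cdots<i_{-1}<i_0\le0<i_1<\cdots.$$

Let $A_{q+1}(i_u)$ be the child of $A$ that contains the point at relative position $\xi_u^A$. By induction and ergodicity, every cell is visited infinitely often in both directions, so this is well defined.

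Shifting time only shifts the numbering of the visits to each cell. Since the $\xi^A$ are stationary and independent, the resulting process is stationary. By induction, $P(A_q(i)=A)=|A|$. The common point $V_i$ of the closures of the cells $A_q(i)$ is therefore uniform, and it is almost surely not a cut point. Put $X_i=F_X^{-1}(V_i)$. Then (A2) holds.

Given $\mathcal G_q$, two observations in different cells choose their children independently. If they lie in the same cell and $q\ge q_0$, they choose children of relative lengths $\pi$ and $\pi'$ with probability at most

$$\pi\pi'+\rho_q\sqrt{\pi\pi'}\le\pi\pi'(1+2^{2q+3}\rho_q).$$

By (4.13), the product of the last factors over $q\ge q_0$ is finite. So the pairs $(V_i,V_j)$, $i\ne j$, have uniformly bounded densities. Hence $f_{ij}(x,y)\le Cf(x)f(y)$, and (A3) holds.

*Step 3: a rough bound on cell counts.* Put $y=(\log n)^2$ and $S(A)=\#\{1\le i\le n:V_i\in A\}$. Let $q^+\asymp\sqrt{\log n}$ be the first $q$ with $np_q\le1$. Let $\mathcal E_n$ be the event that

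$$|D^A(u,J)|\le y^3(\sqrt{u|J|}+1)\tag{4.15}$$

for all $q<q^+$, all $A\in\mathcal P_q$, all $u\le n$, and all unions $J$ of consecutive children of $A$, with $A$ rescaled to $[0,1)$. There are at most $n^3$ cases. Lemma 3.5(3), or Bernstein's inequality when $q<q_0$, gives $P(\mathcal E_n^c)\le n^{-3}$.

For a child $A'$ of $A$, (4.15) with $u=S(A)$ implies

$$\big|\sqrt{S(A')}-\sqrt{S(A)|A'|/|A|}\big|\le2y^3.$$

By induction, on $\mathcal E_n$,

$$\big|\sqrt{S(A)}-\sqrt{n|A|}\big|\le2qy^3\le y^4\qquad(A\in\mathcal P_q,\ q\le q^+).\tag{4.16}$$

*Step 4: the mixing rate.* Let $\alpha_q$ be the mixing coefficient between $(A_q(i))_{i\le0}$ and $(A_q(i))_{i>n}$. Then $\alpha_0=0$ and $\alpha(n+1)\le\lim_q\alpha_q$.

Take a past event and a future event at level $q+1$. Given $\mathcal G_q$, they depend on $(\xi_u^A)_{u\le0}$ and on $(\xi_u^A)_{u>S(A)}$, respectively, where $A$ ranges over $\mathcal P_q$. By Lemma 3.2(1), their conditional covariance is at most $\max_A\rho^{(q)}(S(A)+1)$ in absolute value. Here $\rho^{(q)}$ refers to the level-$q$ sequence.

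By stationarity of the $\xi^A$, the conditional probabilities of the two events depend only on the level-$q$ past and the level-$q$ future, respectively. They take values in $[0,1]$, so their covariance is at most $\alpha_q$ in absolute value. Therefore

$$\alpha(n+1)\le\sum_{q\ge q_0}E\max_{A\in\mathcal P_q}\rho^{(q)}(S(A)+1).$$

By (4.13), the terms with $L_q>n$ sum to at most $a(n+1)/2$.

There are at most $\log n$ terms with $L_q\le n$. For these, $p_q\ge n^{-\gamma}$, so (4.16) gives $S(A)\ge np_q/4$ on $\mathcal E_n$. Moreover,

$$np_q/N_q=q^3n/L_q\ge q^3\log n/\log L_q\ge cq\log n.$$

By Lemma 3.5(1), each such term is at most $2n^{-3}$ when $q_0$ is large. Thus $\alpha(n+1)\le a(n+1)$ for all large $n$.

*Step 5: proof of (1).* Fix a bin and let $I$ be its image under $F_X$. Then $|I|\le\|f\|_\infty b$, and the centered bin count is $S(I)-n|I|$. Let $\chi_q$ be the function equal to $|I\cap A|/|A|$ on each $A\in\mathcal P_q$. By (4.16) at level $q^+$, on $\mathcal E_n$,

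$$S(I)-n|I|=\sum_{q<q^+}\Gamma_q+O(y^8),\qquad\Gamma_q=\sum_{i=1}^n(\chi_{q+1}-\chi_q)(V_i).$$

Only the cells $A\in\mathcal P_q$ that are partly covered by $I$ contribute to $\Gamma_q$, and there are at most two of them. Rescale such a cell to $[0,1)$, and let $J_s$ be its subset $\{\chi_{q+1}>s\}$ for $0<s<1$. This set is empty or a union of consecutive children. The contribution of $A$ equals

$$\int_0^1D^A(S(A),J_s)\,ds.$$

We have $\int_0^1|J_s|\,ds=|I\cap A|/|A|$, and $J_s$ is empty for $s\ge2|I|/p_{q+1}$. By the Cauchy–Schwarz inequality,

$$\int_0^1\sqrt{|J_s|}\,ds\le\Big\{\min\Big(1,\frac{2|I|}{p_{q+1}}\Big)\frac{|I\cap A|}{|A|}\Big\}^{1/2}.\tag{4.17}$$

Combining (4.15)–(4.17) gives

$$|\Gamma_q|\le Cy^3\big\{nb\min(1,\ p_q/b,\ b/p_{q+1})\big\}^{1/2}+Cy^7.\tag{4.18}$$

Define the integer $Q\asymp\sqrt{\log n}$ by $2^{-Q}p_Q<b\le2^Qp_Q$. For $q\notin\{Q-1,Q\}$, the minimum in (4.18) is at most $2^{1-Q}$. These levels together contribute $o(\sqrt{nb})$, uniformly over the bins.

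Now let $q\in\{Q-1,Q\}$. By (A1), $|\log_2n-q^2/\gamma|\le4q/\gamma$. It follows that $t_q^2=(4\lambda+o(1))\log n$. By (4.16),

$$S(A)=(1+o(1))n|A|\in[2^{-10q/\gamma}N_q,\ N_q].$$

Hence $S(A)|J_s|\ge N_q/K_q$ whenever $J_s$ is nonempty. By (4.17), the contribution of $A$ is at most

$$(1+o(1))\,\Delta_A^*\sqrt{n|I\cap A|}\tag{4.19}$$

in absolute value.

Let $\mathcal E_n'$ be the event that $\Delta_A^*\le t_q+2q^{5/6}$ for every cell of these two levels. By Lemma 3.5(2), its complement has probability at most $n^{-3}$. At each level, the two values of $\sqrt{|I\cap A|}$ sum to at most $\sqrt{2|I|}$. Since $\sigma_\lambda^2=4\lambda\|f\|_\infty$, (1.2) yields

$$\Xi_n(Ef_n)\le2\sqrt2\,\sigma_\lambda+o(1)\quad\text{on }\mathcal E_n\cap\mathcal E_n'.\tag{4.20}$$

The Borel–Cantelli lemma proves (1).

*Step 6: proof of (2).* Let $n=n_i$. By (4.14) and (4.18), the levels other than $q_i$ together contribute $o(\sqrt{nb})$ on $\mathcal E_n$. Also, $q_i\in\{Q-1,Q\}$.

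By the choice of the cut points, $I$ lies in a single cell of $\mathcal P_{q_i}$, up to endpoints, unless its interior contains a cut point of $\mathcal P_{q_{i-1}}$. In the single-cell case, (4.19) gives

$$|S(I)-n|I||\le(\sigma_\lambda+o(1))\sqrt{nb\log n}\quad\text{on }\mathcal E_n\cap\mathcal E_n'.$$

There are at most $2^{q_{i-1}^2}=2^{q_i}$ other bins, and they involve at most $2^{q_i+1}$ cells. By the second bound in Lemma 3.5(2), with probability tending to one, all these cells satisfy $\Delta_A^*\le q_i^{19/20}=o(\sqrt{\log n})$. Hence $\Xi_n(Ef_n)\le\sigma_\lambda+o(1)$ with probability tending to one along $n_i$.

We always have $\Xi_n(Ef_n)\le n$. Together with (4.20), this gives $E(\Xi_n(Ef_n)-\sigma_\lambda)_+\to0$ along $n_i$. On the other hand, $\liminf E\,\Xi_n(Ef_n)\ge\sigma_\lambda$. This is trivial if $\lambda=0$, and otherwise follows from (2.1) with exponents $\lambda'\uparrow\lambda$. The two facts give convergence in $L^1$. □

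### 4.3. Proofs of Corollaries 2.4 and 2.5

Consider an independent sample. Put $p^*=\|f\|_\infty b$ and $M_n=\sup_j|\upsilon_{n,j}-E\upsilon_{n,j}|$. For a bin of probability $p\le p^*$ and $s>0$, the binomial moment generating function and convexity in $p$ give

$$E\cosh\{s(\upsilon_{n,j}-np)\}-1\le e^{np(e^s-1-s)}-1\le\frac p{p^*}\,e^{np^*(e^s-1-s)}.$$

Summing over the bins,

$$E\cosh(sM_n)\le1+\frac1{p^*}\,e^{np^*(e^s-1-s)}.$$

Take $s=\{2\gamma\log n/(np^*)\}^{1/2}\to0$. Jensen's inequality gives $\limsup E\,\Xi_n(Ef_n)\le\sqrt{2\gamma\|f\|_\infty}$, and (2.1) shows that this value is the limit. It equals $\sigma_\lambda$ exactly when $\lambda\ge\gamma/2$. For $\lambda<\gamma/2$, Theorem 2.3(2) with $a(k)=k^{-\lambda}$ gives a sequence that attains $\sigma_\lambda$. Together with (2.1), this proves Corollary 2.4.

In Corollary 2.5, $R_n\asymp b_n\asymp\{\log n/(nb_n)\}^{1/2}$. If $\lambda>0$, then (2.2), with $g_n=f$ and exponent $\lambda/2$, excludes the rate $o(R_n)$ in probability.

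Let $\lambda=0$. By (1.1), $Ef_n(x)$ is the mean of $f$ under a probability measure on $[x-2b_n,x+2b_n]$ with barycenter $x$. Uniform continuity of $f'$ therefore gives $\sup_x|Ef_n(x)-f(x)|=o(b_n)$. Since $\sigma_0=0$, Theorem 2.3(1) completes the proof. □

## References

[1] Ben Abdellah, A., L'Ecuyer, P., Owen, A.B., & Puchhammer, F. (2021). Density estimation by randomized quasi-Monte Carlo. *SIAM/ASA Journal on Uncertainty Quantification* 9(1): 280–301.

[2] Bradley, R.C. (2007). *Introduction to Strong Mixing Conditions*, Vols. 1–3. Heber City: Kendrick Press.

[3] Carbon, M., Garel, B., & Tran, L.T. (1997). Frequency polygons for weakly dependent processes. *Statistics and Probability Letters* 33: 1–13.

[4] Dehling, H., & Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability* 10(3): 689–701.

[5] Dwivedi, R., Feldheim, O.N., Gurel-Gurevich, O., & Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* 174: 103–131.

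[6] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23: 532–569.

[7] El Machkouri, M. (2013). On the asymptotic normality of frequency polygons for strongly mixing spatial processes. *Statistical Inference for Stochastic Processes* 16: 193–206.

[8] Fan, J., Jiang, B., & Sun, Q. (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. *Journal of Machine Learning Research* 22(139): 1–35.

[9] Georgii, H.-O. (2011). *Gibbs Measures and Phase Transitions*, 2nd ed. Berlin: De Gruyter.

[10] Hansen, B.E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* 24(3): 726–748.

[11] Hart, J.D. (1984). Efficiency of a kernel density estimator under an autoregressive dependence model. *Journal of the American Statistical Association* 79(385): 110–117.

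[12] Lovas, A., & Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.

[13] Neumann, M.H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Annals of Statistics* 26(5): 2014–2048.

[14] Rosenblatt, M. (1956). A central limit theorem and a strong mixing condition. *Proceedings of the National Academy of Sciences of the United States of America* 42: 43–47.

[15] Scott, D.W. (1985). Frequency polygons: theory and application. *Journal of the American Statistical Association* 80(390): 348–354.

[16] Stute, W. (1982). A law of the logarithm for kernel density estimators. *Annals of Probability* 10(2): 414–422.

[17] Wang, Y., Huang, H., & Shen, A. (2026). Asymptotic behavior of frequency polygon estimation of density function for dependent samples. *Probability in the Engineering and Informational Sciences* 40(4): 598–617.

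[18] Wu, Y., & Wang, X.J. (2022). Uniformly complete consistency of frequency polygon estimation for dependent samples and an application. *Statistics* 56(6): 1270–1289.
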